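# Sharper Lower Bounds on Wyner's Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sula and Gastpar bounded Wyner's common information from below by its Gaussian value minus the divergence of the source from a Gaussian. We prove a stronger bound, which integrates a conditional covariance over the signal-to-noise ratio of Gaussian observations. For dependent real variables with finite variances and finite joint entropy, the improvement is strict unless, after standardization, their difference is Gaussian and independent of their sum. A version of the bound exceeds the mutual information whenever the common information does. The method extends to the relaxed common information and to arbitrarily dependent vectors with finite second moments and finite entropy. A second method gives the exact common information of a finite-variance signal observed twice in i.i.d. logistic noise. It does the same for conditionally i.i.d. Cauchy pairs whose random location and scale have finite logarithmic moments.

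## I. Introduction

The dependence between two random variables can be explained by a third variable given which they are independent. Wyner's common information [1] is the least information that such an explanation must carry:

$$C(X;Y)=\inf_{W:\,X-W-Y} I(X,Y;W).\tag{1}$$

For finite alphabets, it is the least common rate of the Gray–Wyner network at minimal sum rate. It is also the least rate of shared randomness from which two processors can simulate the pair. Computing it is NP-hard [2]. For continuous variables, it is known for Gaussian pairs and vectors [3], [4], and for a signal observed twice in i.i.d. Gaussian noise [5]. Upper bounds for log-concave densities appear in [6], and [7] is a survey.

Two explicit lower bounds are available for general continuous pairs. One is $I(X;Y)$. The other is the main theorem of Sula and Gastpar [8]. For equal variances and correlation $\rho\ge0$, it states that $C(X;Y)\ge\max\{L_0,0\}$, where

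$$L_0=\frac12\log\frac{1+\rho}{1-\rho}-D(X,Y)=h(X,Y)-\log\big(\pi e\operatorname{Var}(X-Y)\big)\tag{2}$$

and $D(X,Y)$ is the divergence from the Gaussian law with the same mean and covariance. This inequality is also contained in [9, Theorem 1], and it has been attributed to Liu [10]. Vectors with arbitrary dependence are left open in [8].

In this paper, we derive a bound that improves on both and that applies to vectors. The proof reveals $X$ and $Y$ gradually through separate Gaussian channels. Such observations preserve conditional independence, so $W$ must account for all the covariance that remains at each stage. The I-MMSE identity [11] converts this covariance into information. Related Gaussian interpolations underlie proofs of the entropy power and Brascamp–Lieb inequalities [12], [13]. They also underlie stochastic localization [14], [15], which uses them to construct decompositions of a measure.

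We then give bounds that are tight for non-Gaussian noise, in cases where we know of no earlier exact value. These follow Witsenhausen's dual approach [16]. Their analytic inputs are displacement convexity [17], used as in mean-field approximation [18], and the logarithmic Hardy–Littlewood–Sobolev inequality [19], [20]. We evaluate the new bounds on the Gaussian mixtures and Laplace distributions studied in [8].

Our notation is as follows. Logarithms are natural and alphabets are standard Borel. For a random vector $S$, we write $S_g$ for a Gaussian vector with the same mean and covariance, and $D(S)=h(S_g)-h(S)$. The sum of the singular values of a matrix is $\|\cdot\|_*$. A real pair $(X,Y)$ is *standardized* if it has zero means, unit variances, correlation $\rho\ge0$ and finite $h(X,Y)$. Any real pair with finite variances and finite joint entropy can be standardized without changing $C(X;Y)$.

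## II. Main Result

Let $F=f(X)\in\mathbb R^m$ and $G=g(Y)\in\mathbb R^n$ have finite second moments. With an independent standard Gaussian vector $Z$, define

$$O_s=(O_s^X,O_s^Y)=\sqrt s\,(F,G)+Z,\tag{3}$$

$$L(F,G)=\int_0^\infty \mathbb E\,\|\operatorname{Cov}(F,G\mid O_s)\|_*\,ds,\tag{4}$$

where $\operatorname{Cov}(F,G\mid O_s)$ is the $m\times n$ conditional cross-covariance.

**Theorem 1.** *For any $X,Y$, any such $F,G$ and any $\tau\in[0,\infty)$,*

$$C(X;Y)\ge\int_0^\tau \mathbb E\,\|\operatorname{Cov}(F,G\mid O_s)\|_*\,ds+I(X;Y\mid O_\tau).\tag{5}$$

*In particular, $C(X;Y)\ge L(F,G)$.*

At $\tau=0$, the right side of (5) is the mutual information. The next theorem compares (5) with both earlier bounds.

**Theorem 2.** *(a) For a standardized pair,*

$$L(X,Y)\ge L_0+2D(X-Y)=h(X,Y)-2h(X-Y)+\log2.\tag{6}$$

*If $X$ and $Y$ are dependent, then $L(X,Y)>0$. Moreover, $L(X,Y)>L_0$ unless $X-Y$ is Gaussian and independent of $X+Y$.*

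*(b) For any $X,Y$ with $I(X;Y)<C(X;Y)$, there are bounded real $F,G$ and $\tau>0$ for which the right side of (5) exceeds $I(X;Y)$.*

Our last main statement gives bounds that are tight for non-Gaussian noise.

**Theorem 3.** *Let $X,Y$ be real, with finite $h(X,Y)$.*

*(a) Let $\phi$ be even and convex, with $0\le\phi(x)\le c(1+x^2)$ for some $c$. Let $N_1,N_2$ be i.i.d. with finite variance and density $q(x)\propto\exp(-\mathbb E\phi(x-N_1))$. If $X$ and $Y$ have finite variances, then*

$$C(X;Y)\ge h(X,Y)-2h(N_1)-\mathbb E\phi(X-Y)+\mathbb E\phi(N_1-N_2).\tag{7}$$

*Equality holds for $(X,Y)=(A+N_1,A+N_2)$, for every finite-variance $A$ independent of $(N_1,N_2)$.*

*(b) If $\mathbb E\log(1+|X|+|Y|)<\infty$, then*

$$C(X;Y)\ge h(X,Y)-2\,\mathbb E\log|X-Y|-2\log2\pi.\tag{8}$$

*Equality holds for $(X,Y)=(A+TN_1,A+TN_2)$, where $N_1,N_2$ are i.i.d. standard Cauchy and independent of $(A,T)$, $T>0$, and $\mathbb E\log(1+|A|)+\mathbb E|\log T|<\infty$.*

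Theorems 1 and 2 are proved in Section VI. The inequalities of Theorem 3 are proved in the Appendix, and its equality statements in Section IV.

**Remark 1.** Choosing $\phi(x)=x^2/(2(1-\rho))$ and $N_i\sim\mathcal N(0,1-\rho)$ in (7) gives $L_0$. Thus Theorem 3(a) contains the main theorem of [8] and its tightness for Gaussian noise.

**Remark 2.** The right side of (6), as a bound on $C(X;Y)$, also follows from the entropy power inequality applied given $W$. The integral $L$ is stronger. For the uncorrelated scale mixtures of Lemma 4 with $n=1$, the right side of (6) is $-I(X;Y)$, whereas $L(X,Y)\ge\frac2\pi C(X;Y)$.

**Remark 3.** Lemma 1 below covers the exception in Theorem 2(a). Together with Theorem 2(b), it yields a bound strictly above $\max\{I(X;Y),L_0\}$ for every standardized pair for which that maximum is not already $C(X;Y)$.

## III. Additive "Gaussian Channel" Distributions

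As in [8], let $(X,Y)=(\hat X,\hat Y)+(A,B)$. The pair $(\hat X,\hat Y)$ is Gaussian with unit variances and correlation $\hat\rho\in[0,1)$. It is independent of $(A,B)$, which has equal variances $\sigma_A^2$ and correlation $r\ge0$.

### A. Lower and Upper Bounds

Write $(\hat X,\hat Y)$ as a shared Gaussian term plus independent Gaussian noises of variance $1-\hat\rho$. Taking $W$ to be the shared term together with $(A,B)$ gives the upper bound $\bar C=h(X,Y)-\log(2\pi e(1-\hat\rho))$ of [8].

The right side of (6) is unchanged by a common rescaling of $X$ and $Y$. Also, $h(X-Y)=I(A-B;X-Y)+\frac12\log(4\pi e(1-\hat\rho))$. Hence

$$\bar C-2I(A-B;X-Y)\le C(X;Y)\le\bar C.\tag{9}$$

By comparison, $\bar C-L_0=\log\big(1+(1-r)\sigma_A^2/(1-\hat\rho)\big)$.

### B. Example

Let $A$ and $B$ be uniform on $\{\pm\sigma_A\}$ with $\Pr(A\ne B)=0.1$, and let $\hat\rho=0.5$. The gap in (9) is at most $2H(A-B)<0.79$ for every $\sigma_A$. As $\sigma_A\to\infty$, the lower bound in (9) tends to

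$$\tfrac12\log3+H(A,B)-2H(A-B)\approx0.779.$$

In the same limit, $I(X;Y)\to0.512$ approximately, and $L_0\to-\infty$.

### C. Tightness of the Earlier Bound

Let $\mathcal G$ be the set of laws of $(A+N_1,A+N_2)$, where $A$ is arbitrary and $N_1,N_2$ are i.i.d. $\mathcal N(0,1-\rho)$ and independent of $A$. The bound $L_0$ is tight on $\mathcal G$ [5], [8]. The next lemma gives the converse.

**Lemma 1.** *For a standardized pair with law $\mu$,*

$$C(X;Y)\ge L_0+\inf_{\nu\in\mathcal G}D(\mu\|\nu).\tag{10}$$

*The infimum is positive unless $\mu\in\mathcal G$. Hence $C(X;Y)=L_0$ if and only if $\mu\in\mathcal G$.*

*Proof.* Let $X-W-Y$ with $I(X,Y;W)<\infty$, and put $A=\frac12\mathbb E[X+Y\mid W]$. By conditional independence,

$$\mathbb E[(X-A)^2+(Y-A)^2]=\mathbb E\Big[\operatorname{Var}(X-Y\mid W)+\tfrac12\mathbb E[X-Y\mid W]^2\Big]\le2(1-\rho).$$

Let $\nu\in\mathcal G$ correspond to this $A$. Convexity of the divergence gives

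$$\begin{aligned}D(\mu\|\nu)&\le\mathbb E\,D\big(P_{XY|W}\,\|\,\mathcal N((A,A),(1-\rho)I)\big)\\&\le\log(2\pi e(1-\rho))-h(X,Y|W)=I(X,Y;W)-L_0,\end{aligned}$$

which proves (10).

If $D(\mu\|\nu_j)\to0$, then $\nu_j\to\mu$ in total variation. The corresponding signals $A_j$ are then tight. A subsequence converges in law, so $\mu\in\mathcal G$. Finally, if $\mu\in\mathcal G$, then $W=A$ attains $L_0$. ∎

## IV. Logistic and Cauchy Channel Distributions

### A. Upper Bound

For $(X,Y)=(A+N_1,A+N_2)$, the choice $W=A$ gives $C(X;Y)\le h(X,Y)-2h(N_1)$. This matches (7), because $X-Y=N_1-N_2$.

For the Cauchy model of Theorem 3(b), we have $h(N_1)=\log4\pi$ and $\mathbb E\log|N_1-N_2|=\log2$. Thus $W=(A,T)$ matches (8), and

$$C(X;Y)=h(X,Y)-2\log4\pi-2\,\mathbb E\log T.\tag{11}$$

Here $A$ and $T$ may be dependent. The bound (2) does not apply to this model, since the variances are infinite.

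### B. Example

Let $N$ have the standard logistic density $q(x)=(2\cosh(x/2))^{-2}$. Then $h(N)=2$ and

$$\mathbb E|x-N|=2\log(2\cosh(x/2)).$$

Indeed, both sides have derivative $\tanh(x/2)$ and equal $|x|+o(1)$ at infinity. So $\phi(x)=|x|$ satisfies the hypothesis of Theorem 3(a). For i.i.d. standard logistic noises and any independent finite-variance signal $A$, we obtain

$$C(A+N_1;A+N_2)=h(A+N_1,A+N_2)-4.\tag{12}$$

More generally, let $N$ have density proportional to $\cosh(x/2)^{-2a}$ with $a>1$. This is the law of the log-ratio of two independent Gamma$(a)$ variables. Let $M$ be the log-ratio of two further independent Beta$(1,a-1)$ variables. The product of such a gamma variable and such a beta variable is exponential, so $N+M$ is standard logistic. Therefore $\phi(x)=a\,\mathbb E|x-M|$ satisfies the hypothesis of Theorem 3(a).

It follows that $W=A$ is optimal for every $a\ge1$. After rescaling, this family of noises runs from the logistic law at $a=1$ to the Gaussian law as $a\to\infty$.

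## V. Laplace Distributions

We treat a larger class. Let $(X,Y)=(A+TN_1,A+TN_2)$, where $N_1,N_2$ are i.i.d. standard Gaussian and independent of $(A,T)$. Assume that $T>0$ and $\mathbb E[A^2+T^2+|\log T|]<\infty$. Put

$$\bar C=I(X,Y;A,T)=h(X,Y)-\log2\pi e-2\,\mathbb E\log T.$$

**Lemma 2.** *With $\gamma_E$ denoting Euler's constant,*

$$\bar C-\kappa\le C(X;Y)\le\bar C,\qquad\kappa=\log2\pi-1-\gamma_E<0.261.\tag{13}$$

*Proof.* For the upper bound, take $W=(A,T)$. For the lower bound, substitute $\mathbb E\log|X-Y|=\mathbb E\log T-\gamma_E/2$ into (8). ∎

Both earlier bounds can be arbitrarily far from $C(X;Y)$ in this class. Let $A\sim\mathcal N(0,1)$, and let $\log T$ be independent of $A$ and uniform on $[-\ell,0]$. As $\ell\to\infty$,

$$\bar C-L_0=\log\mathbb ET^2-\mathbb E\log T^2\to\infty.$$

Since $I(Y;T)\le\frac12\log2$, we also have

$$\begin{aligned}\bar C-I(X;Y)&\ge I(X;T|Y)\ge I(X-Y;T)-\tfrac12\log2\\&\ge\log\ell-h(\log|N_1-N_2|)-\tfrac12\log2\to\infty.\end{aligned}$$

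The bivariate Laplace law with correlation $\rho\in[0,1)$ belongs to this class [21]. It has $A=\sqrt{\rho\xi}\,N_0$ and $T=\sqrt{(1-\rho)\xi}$, where $\xi$ is standard exponential and $N_0$ is an independent standard Gaussian. Here $\bar C-L_0=\gamma_E$, so at every correlation

$$C(X;Y)\ge L_0+\gamma_E-\kappa>L_0+0.316.\tag{14}$$

The numerical evaluation in [8] corresponds to $D(X,Y)\approx0.189$. With this value, the bounds in nats are as follows.

| $\rho$ | $I(X;Y)$ | $\max\{L_0,0\}$ | Lower bound (14) | Upper bound $\bar C$ |
|---|---|---|---|---|
| 0 | 0.044 | 0 | 0.127 | 0.388 |
| 0.5 | 0.188 | 0.360 | 0.677 | 0.937 |
| 0.9 | 0.875 | 1.283 | 1.600 | 1.860 |

At $\rho=0$, Theorem 1 does better still: Lemma 4 gives $L(X,Y)=\frac2\pi\bar C\approx0.247$. The exact value for the Laplace law remains open.

## VI. Proofs of Theorems 1 and 2

### A. Preliminary

We collect standard facts about Gaussian channels. Let $S$ have finite second moments and covariance $K$, and let $W$ be any random variable. Let $Z\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, be independent of $(S,W)$. Write

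$$O_s=\sqrt s\,S+Z,\qquad E_s=\mathbb E\operatorname{Cov}(S\mid O_s),\qquad M_s=\mathbb E\operatorname{Cov}(S\mid O_s,W).$$

By the law of total covariance, $M_s\preceq E_s$.

**Lemma 3.** *(a) For $\tau<\infty$,*

$$I(S;O_\tau|W)=\frac12\int_0^\tau\operatorname{tr}(\Sigma^{-1}M_s)\,ds,\tag{15}$$

$$I(W;O_\tau)=\frac12\int_0^\tau\operatorname{tr}\big(\Sigma^{-1}(E_s-M_s)\big)\,ds.\tag{16}$$

*(b) If $h(S|W)$ is finite, then $h(S+Z/\sqrt\tau\mid W)\to h(S|W)$ as $\tau\to\infty$.*

*(c) If $h(S)$ is finite, then $\Delta_s=(K^{-1}+s\Sigma^{-1})^{-1}-E_s$ is positive semidefinite, and*

$$D(S)=\frac12\int_0^\infty\operatorname{tr}(\Sigma^{-1}\Delta_s)\,ds.\tag{17}$$

*(d) The density $p_s$ of $O_s$ is smooth and positive, and $\Sigma\nabla\log p_s(o)=\sqrt s\,\mathbb E[S\mid O_s=o]-o$. If $\Sigma=I$, then $\nabla^2\log p_s(o)=s\operatorname{Cov}(S\mid O_s=o)-I$.*

*Proof.* (a) Equation (15) is the vector I-MMSE identity [11], applied after whitening the noise and for each value of $W$. Equation (16) follows from $I(W;O_\tau)=I(S;O_\tau)-I(S;O_\tau|W)$.

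(b) For each value $w$, the entropy is nonincreasing in $\tau$ and at least $h(S|W=w)$. Its limit is at most $h(S|W=w)$, because second moments converge and divergence from $\mathcal N(0,I)$ is weakly lower semicontinuous. Monotone convergence gives the claim.

(c) The best affine estimator of $S$ from $O_s$ has error covariance $(K^{-1}+s\Sigma^{-1})^{-1}$. Hence $\Delta_s$ is the covariance of the difference between that estimator and $\mathbb E[S\mid O_s]$. By (a), the right side of (17), truncated at $\tau$, equals $h(S_g+Z/\sqrt\tau)-h(S+Z/\sqrt\tau)$. Now apply (b).

(d) Differentiate the Gaussian convolution under the integral. ∎

For an $m\times n$ matrix $R$ of operator norm at most one, we will use

$$Q=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\qquad -I\preceq Q\preceq I.\tag{18}$$

If $\Gamma\succeq0$ has upper right block $\Gamma_{12}$, then $\operatorname{tr}\Gamma\ge\operatorname{tr}(Q\Gamma)=2\operatorname{tr}(R^T\Gamma_{12})$. Maximizing over $R$ gives

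$$\operatorname{tr}\Gamma\ge2\|\Gamma_{12}\|_*.\tag{19}$$

### B. Lower Bound on Wyner's Common Information

*Proof of Theorem 1.* Fix $W$ with $X-W-Y$. Take $Z$ independent of $(X,Y,W)$, and put $S=(F,G)$. Given $W$, the pairs $(X,O_s^X)$ and $(Y,O_s^Y)$ are independent. Hence $X$ and $Y$ are independent given $(W,O_s)$.

Define $\Gamma_s=\operatorname{Cov}\big(\mathbb E[S\mid O_s,W]\,\big|\,O_s\big)\succeq0$. The law of total covariance reads

$$\operatorname{Cov}(S\mid O_s)=\Gamma_s+\mathbb E\big[\operatorname{Cov}(S\mid O_s,W)\,\big|\,O_s\big].$$

The last term is block diagonal. Therefore the upper right block of $\Gamma_s$ is $\operatorname{Cov}(F,G\mid O_s)$, whichever $W$ was chosen. We obtain

$$I(X,Y;W)=I(O_\tau;W)+I(X,Y;W\mid O_\tau)\tag{20}$$

$$\ge\frac12\int_0^\tau\mathbb E\operatorname{tr}\Gamma_s\,ds+I(X;Y\mid O_\tau)\tag{21}$$

$$\ge\int_0^\tau\mathbb E\|\operatorname{Cov}(F,G\mid O_s)\|_*\,ds+I(X;Y\mid O_\tau),\tag{22}$$

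where (20) uses $W-(X,Y)-O_\tau$; (21) uses (16) and data processing given $O_\tau$; and (22) uses (19). Taking the infimum over $W$ proves (5). Dropping the last term and letting $\tau\to\infty$ gives $C(X;Y)\ge L(F,G)$. ∎

### C. Lower Bound on Relaxed Wyner's Common Information

We obtain Theorem 2(a) from a result on the relaxed common information [4],

$$C_\gamma(X;Y)=\inf_{W:\,I(X;Y|W)\le\gamma}I(X,Y;W).$$

Let $X\in\mathbb R^m$ and $Y\in\mathbb R^n$ have finite second moments and finite joint entropy. Separate invertible affine maps do not change $C_\gamma$, so we use canonical coordinates. Both vectors then have zero mean and identity covariance. Their cross-covariance is diagonal, with entries $1>\rho_1\ge\dots\ge\rho_k\ge0$, where $k=\min\{m,n\}$.

For $0\le\gamma\le I(X_g;Y_g)$, let $\lambda\in[0,\rho_1]$ solve

$$\gamma=-\frac12\sum_{i=1}^k\log\big(1-\min\{\lambda,\rho_i\}^2\big).$$

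By [4, Theorem 8],

$$C_\gamma(X_g;Y_g)=\sum_{i:\,\rho_i\ge\lambda}\frac12\log\frac{(1+\rho_i)(1-\lambda)}{(1-\rho_i)(1+\lambda)}.\tag{23}$$

Let $S=(X,Y)$. Let $P$ be the matrix with orthonormal rows $(e_i,-e_i)^T/\sqrt2$, one for each $i$ with $\rho_i\ge\lambda$. Thus $V=PS$ lists the corresponding differences $(X_i-Y_i)/\sqrt2$.

**Theorem 4.** *Under these assumptions,*

$$C_\gamma(X;Y)\ge C_\gamma(X_g;Y_g)-D(X,Y)+\delta,\tag{24}$$

*where $\delta$, defined in (25), satisfies $\delta\ge2D(V)$. Moreover, $\delta>0$ unless $V$ is Gaussian and independent of $S-P^TV$. For $\gamma=0$, the right side of (24) is at most $L(X,Y)$.*

For $m=n=1$, deleting $\delta$ gives the relaxed bound of [8, Theorem 3]. That bound is zero for $\gamma>I(X_g;Y_g)$.

*Proof.* Let $R$ be diagonal, with $r_i=1$ if $\rho_i\ge\lambda$ and $r_i=\rho_i/\lambda$ otherwise. Define $Q$ by (18), and use noise $Z=(Z^X,Z^Y)$ with covariance $\Sigma=I+\lambda Q\succ0$. Each of $Z^X$ and $Z^Y$ is standard Gaussian, and $I(Z^X;Z^Y)=\gamma$.

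Since $Q$ commutes with $\Sigma$, we have $0\preceq(I-Q)\Sigma^{-1}\preceq2\Sigma^{-1}$. Put

$$\delta=\frac12\int_0^\infty\operatorname{tr}\big((I-Q)\Sigma^{-1}\Delta_s\big)\,ds,\tag{25}$$

which is finite by (17).

*Step 1: an integral formula for the bound.* The vectors $(e_i,\pm e_i)/\sqrt2$ are eigenvectors of $K$, $Q$ and $\Sigma$. The eigenvalues are $1\pm\rho_i$, $\pm r_i$ and $1\pm\lambda r_i$, respectively. On unpaired coordinates they are $1$, $0$ and $1$. With $a_i^\pm=(1\pm\rho_i)/(1\pm\lambda r_i)$,

$$\begin{aligned}\frac12\int_0^\infty\operatorname{tr}\big(Q\Sigma^{-1}(K^{-1}+s\Sigma^{-1})^{-1}\big)\,ds&=\sum_i\frac{r_i}2\int_0^\infty\Big(\frac{a_i^+}{1+sa_i^+}-\frac{a_i^-}{1+sa_i^-}\Big)ds\\&=\sum_i\frac{r_i}2\log\frac{a_i^+}{a_i^-}.\end{aligned}$$

This equals (23), because $a_i^\pm=1$ when $\rho_i<\lambda$. By (17) and (25), it follows that

$$\Lambda:=\frac12\int_0^\infty\operatorname{tr}(Q\Sigma^{-1}E_s)\,ds=C_\gamma(X_g;Y_g)-D(X,Y)+\delta,\tag{26}$$

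and the integral converges absolutely.

*Step 2: $C_\gamma(X;Y)\ge\Lambda$.* If $\gamma=0$, then $\lambda=0$ and $\Sigma=I$. In this case $\frac12\operatorname{tr}(QE_s)\le\mathbb E\|\operatorname{Cov}(X,Y\mid O_s)\|_*$, so Theorem 1 gives $\Lambda\le L(X,Y)\le C(X;Y)$.

Now let $\gamma>0$, so that $\lambda>0$. Take $W$ with $I(X;Y|W)\le\gamma$ and $I(S;W)<\infty$. Then $h(S|W)$, $h(X|W)$ and $h(Y|W)$ are finite. We have

$$I(O_\tau^X;O_\tau^Y|W)-\gamma=I(X;O_\tau^X|W)+I(Y;O_\tau^Y|W)-I(S;O_\tau|W)\tag{27}$$

$$\ge\frac12\int_0^\tau\operatorname{tr}\big((I-\Sigma^{-1})M_s\big)\,ds=\frac\lambda2\int_0^\tau\operatorname{tr}(Q\Sigma^{-1}M_s)\,ds,\tag{28}$$

where (27) follows by expanding into entropies and using $I(Z^X;Z^Y)=\gamma$. Inequality (28) follows from (15), because discarding part of $O_s$ cannot reduce an estimation error.

By Lemma 3(b), the left side of (27) tends to $I(X;Y|W)-\gamma\le0$. Hence

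$$\limsup_{\tau\to\infty}\int_0^\tau\operatorname{tr}(Q\Sigma^{-1}M_s)\,ds\le0.\tag{29}$$

On the other hand, (16), $E_s\succeq M_s$ and $(I-Q)\Sigma^{-1}\succeq0$ give

$$I(S;W)\ge I(O_\tau;W)\ge\frac12\int_0^\tau\operatorname{tr}\big(Q\Sigma^{-1}(E_s-M_s)\big)\,ds.$$

Letting $\tau\to\infty$ and using (29) yields $I(S;W)\ge\Lambda$.

*Step 3: the size of $\delta$.* The eigenvalues in Step 1 show that $(I-Q)\Sigma^{-1}\succeq\frac2{1-\lambda}P^TP$. Thus

$$\delta\ge\frac1{1-\lambda}\int_0^\infty\operatorname{tr}(P\Delta_sP^T)\,ds.\tag{30}$$

The rows of $P$ are common eigenvectors of $K$ and $\Sigma$. So the best linear estimator of $V$ from $O_s$ depends only on $PO_s=\sqrt s\,V+PZ$, where $PZ\sim\mathcal N(0,(1-\lambda)I)$. The optimal estimator from $O_s$ is at least as accurate as the optimal estimator from $PO_s$. Hence $P\Delta_sP^T$ dominates the matrix of Lemma 3(c) for the input $V$ and the noise $PZ$. Applying (17) to $V$ gives $\delta\ge2D(V)$.

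Suppose that $\delta=0$. By (30), $P\Delta_sP^T=0$ for some $s>0$, so $\mathbb E[V\mid O_s]$ is a linear function of $PO_s$. By Lemma 3(d) and $P\Sigma=(1-\lambda)P$, the vector $P\nabla\log p_s(o)$ is a linear function of $Po$. Thus $p_s(o)$ is a Gaussian function of $Po$ times a function of $o-P^TPo$.

The density of $Z$ factors in the same way. Dividing the characteristic function of $O_s$ by that of $Z$ shows that $V$ is Gaussian and independent of $S-P^TV$. ∎

### D. Comparison with the Earlier Bounds

*Proof of Theorem 2(a).* Theorem 4 with $m=n=1$ and $\gamma=0$ gives (6) and the condition for $L(X,Y)>L_0$.

If $L(X,Y)=0$, then $\operatorname{Cov}(X,Y\mid O_s)=0$ almost surely for some $s>0$. By Lemma 3(d), the mixed derivative of $\log p_s$ vanishes everywhere, so $p_s$ is a product. Dividing characteristic functions shows that $X$ and $Y$ are independent. ∎

*Proof of Theorem 2(b).* Suppose first that $\mathbb E[f(X)\mid Y]$ is almost surely a function of $X$ for every bounded $f$. Let $W$ list these conditional expectations for the indicators of a countable generating algebra. Then $W$ determines the conditional law of $X$ given $Y$, so $X-W-Y$. Since $W$ is a function of $X$ and also of $Y$,

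$$I(X,Y;W)=I(X;W)\le I(X;Y).$$

This contradicts $I(X;Y)<C(X;Y)$.

So there is a bounded $F=f(X)$ for which $G=\mathbb E[F\mid Y]$ satisfies

$$\eta:=\operatorname{Var}G-\operatorname{Var}\mathbb E[G\mid X]>0.$$

As $s\to0$, the conditional moments of $F$ and $G$ given the noisy observations converge to the moments without them. This follows from Bayes' formula and bounded convergence, and it remains true given $X$ or given $Y$. Since $\operatorname{Cov}(F,G)=\operatorname{Var}G$, the integral in (5) is $\tau\operatorname{Var}G+o(\tau)$. Similarly, (16) gives

$$I(O_\tau^X;Y)=\frac\tau2\operatorname{Var}G+o(\tau),\qquad I(X;O_\tau^Y)=\frac\tau2\operatorname{Var}\mathbb E[G\mid X]+o(\tau).$$

The chain $O_\tau^X-X-Y-O_\tau^Y$ gives

$$\begin{aligned}I(X;Y)&=I(O_\tau^X;Y)+I(X;O_\tau^Y\mid O_\tau^X)+I(X;Y\mid O_\tau)\\&\le I(O_\tau^X;Y)+I(X;O_\tau^Y)+I(X;Y\mid O_\tau).\end{aligned}$$

Therefore the right side of (5) is at least $I(X;Y)+\eta\tau/2+o(\tau)$. Since $I(X;Y)$ is finite, this exceeds $I(X;Y)$ for small $\tau$. ∎

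## VII. Vector Wyner's Common Information

Let $X$ and $Y$ be vectors with finite second moments and finite joint entropy, written in canonical coordinates. Theorems 1 and 4 give

$$C(X;Y)\ge L(X,Y)\ge\sum_{i=1}^k\frac12\log\frac{1+\rho_i}{1-\rho_i}-D(X,Y)+2D\big((X_i-Y_i)_{i\le k}\big).\tag{31}$$

No independence across coordinates is required, so this answers the question raised in [8]. Without its last term, the resulting bound on $C(X;Y)$ can also be obtained by adapting the maximum-entropy argument of Chen and Nair reported in [22].

The integral $L$ can be nearly tight even when every canonical correlation vanishes.

**Lemma 4.** *Let $(X,Y)=T(N_1,N_2)$. Here $N_1,N_2$ are independent standard Gaussian vectors in $\mathbb R^n$, and $T>0$ is independent of them, with $\mathbb ET^2<\infty$. Then*

$$\theta_nI(X,Y;T)=L(X,Y)\le C(X;Y)\le I(X,Y;T),\tag{32}$$

*where $\theta_n$ depends only on $n$, $\theta_1=2/\pi$ and $\theta_n\ge n/(n+1)$.*

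*Proof.* The choice $W=T$ gives the upper bound. For this choice, $\mathbb E[S\mid O_s,T]=b_sO_s$ with $b_s=\sqrt s\,T^2/(1+sT^2)$. The matrix of Section VI-B is therefore

$$\Gamma_s=\operatorname{Var}(b_s\mid O_s)\,O_sO_s^T.$$

The conditional variance depends only on $|O_s|$. The direction $(\omega_1,\omega_2)=O_s/|O_s|$ is uniform on the sphere and independent of $|O_s|$. Hence

$$\mathbb E\|\operatorname{Cov}(X,Y\mid O_s)\|_*=\frac{\theta_n}2\,\mathbb E\operatorname{tr}\Gamma_s,\qquad\theta_n=2\,\mathbb E\big[|\omega_1||\omega_2|\big].$$

By (16), integrating up to $\tau$ gives $\theta_nI(O_\tau;T)$. This tends to $\theta_nI(X,Y;T)$, by data processing and lower semicontinuity of mutual information.

For $n=1$, $\theta_1$ is the mean of $|\sin2u|$ over a uniform angle $u$, which is $2/\pi$. In general, $\beta=|\omega_1|^2$ is Beta$(n/2,n/2)$, so $\theta_n\ge\mathbb E[4\beta(1-\beta)]=n/(n+1)$. ∎

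## Appendix: Proof of the Inequalities in Theorem 3

Let $X-W-Y$ with $I(X,Y;W)<\infty$; if no such $W$ exists, there is nothing to prove. Then

$$I(X,Y;W)=h(X,Y)-h(X|W)-h(Y|W).$$

For almost every $w$, the conditional law is a product with finite entropies that satisfies the relevant moment assumption. It therefore suffices to prove, for *independent* $X$ and $Y$ of this kind,

$$h(X)+h(Y)\le2h(N_1)+\mathbb E\phi(X-Y)-\mathbb E\phi(N_1-N_2),\tag{33}$$

$$h(X)+h(Y)\le2\,\mathbb E\log|X-Y|+2\log2\pi.\tag{34}$$

Averaging over $w$ then gives (7) and (8).

*Proof of (33).* Couple $X$ monotonically with $N_1$, and $Y$ monotonically with $N_2$, keeping the two pairs independent. Put $X_t=(1-t)N_1+tX$ and $U=N_1-N_2$.

Entropy is concave along the monotone interpolation between two densities of finite variance [17], so $h(X_t)\ge(1-t)h(N_1)+th(X)$. Nonnegativity of divergence and the form of $q$ give

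$$h(X_t)\le-\mathbb E\log q(X_t)=h(N_1)+\mathbb E\phi(X_t-N_2)-\mathbb E\phi(U).$$

Combining these two inequalities,

$$h(X)-h(N_1)\le\frac1t\,\mathbb E\big[\phi(U+t(X-N_1))-\phi(U)\big].$$

The function $\phi$ is differentiable at $U$ almost surely. By convexity and quadratic growth, $|\phi'(x)|\le c'(1+|x|)$ for some $c'$. Letting $t\to0$, dominated convergence gives

$$h(X)-h(N_1)\le\mathbb E[\phi'(U)(X-N_1)].$$

Since $\phi'$ is odd, the same argument gives $h(Y)-h(N_2)\le-\mathbb E[\phi'(U)(Y-N_2)]$. Adding the two and using convexity,

$$h(X)+h(Y)-2h(N_1)\le\mathbb E[\phi'(U)(X-Y-U)]\le\mathbb E\phi(X-Y)-\mathbb E\phi(U).$$

*Proof of (34).* This is the logarithmic inequality of [19], [20]. We derive the form needed here from Lieb's sharp inequality [23]. For $0<t<1$, $p=2/(2-t)$ and nonnegative $u,v\in L^p(\mathbb R)$, it states that

$$\iint\frac{u(x)v(y)}{|x-y|^t}\,dx\,dy\le c_t\|u\|_p\|v\|_p,\qquad c_t=\pi^{t-1/2}\,\frac{\Gamma((1-t)/2)}{\Gamma(1-t/2)}.$$

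Taking $u=p_X^{1/p}$ and $v=p_Y^{1/p}$ gives

$$\mathbb E\Big[\big(p_X(X)\,p_Y(Y)\,|X-Y|^2\big)^{-t/2}\Big]\le c_t.$$

By Jensen's inequality, $h(X)+h(Y)-2\,\mathbb E\log|X-Y|\le\frac2t\log c_t$. As $t\to0$, the right side tends to $2\log\pi+\psi(1)-\psi(1/2)=2\log2\pi$, where $\psi$ is the digamma function. ∎
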